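\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bP}{\overline\Phi}

\begin{document}

\title{Using Maximum Quantile Residuals to Test the Fit of Sparse and Degree-Corrected Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fit of a stochastic block model can be tested through the largest deviation among the numbers of edges joining a node to a community. Hu, Zhang, Qin, Yan and Zhu stated a Gumbel limit for this maximum in dense networks with $k=o(n/\log^2 n)$ communities of restricted sizes. They left open the cases of sparse networks and of unknown degree parameters. This article treats both. We measure each deviation by a randomized quantile residual and give a necessary and sufficient condition for the Gumbel limit. The condition holds whenever $k\to\infty$, whatever the edge probabilities and community sizes. For bounded $k$, it fails only if some large block has an edge count with variance of order one. For the degree-corrected model with unknown degree parameters, we derive the null distribution of the plug-in statistic of Hu et al. When the edge probabilities are at most $1/2$, its nominal Gumbel calibration is correct if and only if $k/\log n\to\infty$. We then construct a statistic with a Gumbel limit for both fixed and growing $k$, in dense and in sparse networks. Power guarantees are given for both new tests.
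\end{abstract}

\section{Introduction}

The stochastic block model of \cite{HLL} is the standard description of a network with communities. A membership vector $\sigma$ assigns $n$ nodes to $k$ nonempty communities. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $P_{ij}=B_{\sigma(i)\sigma(j)}$. The degree-corrected model of \cite{KN} takes $P_{ij}=\omega_i\omega_jB_{\sigma(i)\sigma(j)}$ instead.

Several tests are available for checking these models. \cite{Lei} used the largest singular value of a residual matrix, for dense networks and $k=o(n^{1/6})$. \cite{Karwa} conditioned on sufficient statistics and calibrated by simulation. \cite{Hu} introduced the maximum entry-wise deviation. Their main theorem states a Gumbel limit when the entries of $B$ are bounded away from $0$ and $1$, the community sizes obey upper and lower bounds, and $k=o(n/\log^2n)$. Related limits for the largest degree, with known parameters, are due to \cite{Bol} and \cite{MS}. \cite{Hu} posed two problems: to allow sparse networks, and to find the null distribution of their statistic when degree parameters are estimated.

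The closest work on the first problem is \cite{Wu}. They average the deviations over random samples of nodes before maximizing. Their theorem keeps the size restrictions, and assumes $n\min B_{uv}\to\infty$ and $k=o\{(n/\log n)^{a}\}$ for some $a<1/2$; they remark that bounded degrees can be allowed given a consistent estimate of $\sigma$. For the degree-corrected model, \cite{ZA} obtained a normal limit for a chi-square statistic under Poisson edges, and \cite{JKTW} obtained one for a cycle count. Both statistics aggregate over the network. To our knowledge the second problem has remained open; \cite{Fu} met the same difficulty in the two-sample setting and relied on simulation.

In this article we keep the maximum over all node--community pairs and change the scale on which a deviation is measured. Theorem~\ref{t1} characterizes the sequences of stochastic block models for which the resulting statistic has the Gumbel limit. All assumptions of the main theorem of \cite{Hu} are removed, and every $k\le n$ is allowed. The new statistic is asymptotically equivalent to theirs when all counts have variance much larger than $\log^3n$, and it is consistent against their class of alternatives. Theorem~\ref{t3} answers the second problem for their own plug-in statistic. Theorem~\ref{t4} gives a parameter-free Gumbel limit with unknown degree parameters, allowing bounded average degree, strong degree heterogeneity and many communities at once.

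Section~\ref{s2} treats the stochastic block model and Section~\ref{s3} the degree-corrected model. Section~\ref{s4} discusses limitations. The proofs are in the supplementary materials.

\section{A quantile residual test for the stochastic block model}\label{s2}

Let $\sigma_0$ be a hypothetical membership vector with $k_0$ communities. Following \cite{Hu}, we consider
\begin{enumerate}
\item[(1)] $H_0:k=k_0$ against $H_1:k>k_0$, and
\item[(2)] $H_0:\sigma=\sigma_0$ against $H_1:\sigma\ne\sigma_0$.
\end{enumerate}
Write $\N_u=\sigma_0^{-1}(u)$, $n_u=|\N_u|$, $n_{iv}=|\N_v\setminus\{i\}|$ and $X_{iv}=\sum_{j\in\N_v}A_{ij}$. We call $(i,v)$ a \emph{cell}, and $u$ denotes the community of $i$ whenever both appear. The \emph{block} $\{u,v\}$ consists of the $N_{uv}$ unordered node pairs joining $\N_u$ to $\N_v$. Thus $N_{uv}=n_un_v$ for $u\neq v$ and $N_{uu}=\binom{n_u}2$. Let $M_{uv}$ be its number of edges and $\widehat B_{uv}=M_{uv}/N_{uv}$. With $\mathfrak c(m)=2\log(2m)-\log\log(2m)$, the statistic of \cite{Hu} is
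\[
T_n=\max_{i,v}\widehat\rho_{iv}^{\,2}-\mathfrak c(k_0n),\qquad
\widehat\rho_{iv}=\frac{X_{iv}-n_{iv}\widehat B_{uv}}{\{n_{iv}\widehat B_{uv}(1-\widehat B_{uv})\}^{1/2}}.
\]

When the counts are small, $\widehat\rho_{iv}$ is skewed and takes few values. We therefore use the randomized quantile residual of \cite{DS}. For a probability mass function $f$ on the integers, put
\[
U_f(x,\xi)=\sum_{y<x}f(y)+\xi f(x),\qquad R_f(x,\xi)=\Phi^{-1}\{U_f(x,\xi)\},
\]
where $\Phi$ is the standard normal distribution function. If $X\sim f$ and $\xi$ is an independent uniform variable on $(0,1)$, then $R_f(X,\xi)$ is standard normal.

Under the null hypothesis, the law $f_{iv}$ of $X_{iv}$ given $M_{uv}$ is hypergeometric, with $n_{iv}$ draws from $N_{uv}$ items of which $M_{uv}$ are marked. It does not depend on $B$. Let the $\xi_{iv}$ be independent uniform variables, independent of $A$. We propose
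\[
T_n^*=\max_{1\le i\le n,\,1\le v\le k_0}R_{iv}^2-\mathfrak c(k_0n),\qquad R_{iv}=R_{f_{iv}}(X_{iv},\xi_{iv}).
\]

\subsection{The asymptotic null distribution}

Each $R_{iv}$ is exactly standard normal. The residuals are dependent, because every edge enters two counts and the counts in a block have a fixed total. All parameters may vary with $n$. Put $V_{uv}=N_{uv}B_{uv}(1-B_{uv})$, the variance of $M_{uv}$, and consider the condition
\begin{enumerate}
\item[(C1)] $\displaystyle\max_{u,v}\ \frac{n_u+n_v}{kn}\,\min(V_{uv},1/V_{uv})\to0$, where the minimum is $0$ if $V_{uv}=0$.
\end{enumerate}
Let $G(y)=\exp\{-e^{-y/2}/(2\sqrt\pi)\}$, the Gumbel law appearing in \cite{Hu}.

\begin{theorem}\label{t1}
Consider any sequence of stochastic block models with $1\le k\le n$ and $B\in[0,1]^{k\times k}$. Under $H_0:k=k_0,\ \sigma=\sigma_0$,
\[
\lim_{n\to\infty}P(T_n^*\le y)=G(y)\quad\text{for all }y\in\mathbb R
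\]
if and only if (C1) holds.
\end{theorem}

The maximum in (C1) is at most $2/k$, so nothing is assumed when $k\to\infty$. For bounded $k$, (C1) holds for arbitrary community sizes if $n\min B_{uv}(1-B_{uv})\to\infty$. If all sizes are of order $n$, then $n^2\min B_{uv}(1-B_{uv})\to\infty$ is enough, so the average degree may be bounded or tend to zero. In particular, every model admitted by the main theorem of \cite{Hu} satisfies (C1).

For test (2), rejecting when $T_n^*>G^{-1}(1-\alpha)$ gives asymptotic level $\alpha$. For test (1), we replace $\sigma_0$ by an estimate $\widehat\sigma$. The limit is unchanged if $\widehat\sigma=\sigma$ up to relabeling with probability tending to one, which is also what \cite{Hu} assume. The next result compares the two statistics.

\begin{proposition}\label{p1}
Under $H_0$, if $\min_un_u\cdot\min_{u,v}B_{uv}(1-B_{uv})/\log^3n\to\infty$, then $T_n^*-T_n\to0$ in probability.
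\end{proposition}

In this range the randomization has no asymptotic effect. For dense networks with balanced communities, the condition reads $k=o(n/\log^3n)$. This is the range in which the sharp moderate deviation lemma used by \cite{Hu} applies to sums of $n/k$ terms, and we make no claim about $T_n$ outside it.

\subsection{The asymptotic power}

Now let the edges be independent with arbitrary probabilities $P_{ij}$. Put $\overline B_{uv}=E\widehat B_{uv}$, and for cells with $n_{iv}\ge1$ let
\[
\Delta_{iv}=|EX_{iv}-n_{iv}\overline B_{uv}|,\qquad W_{iv}=n_{iv}\overline B_{uv}(1-\overline B_{uv}).
\]

\begin{theorem}\label{t2}
Fix $\epsilon>0$. Suppose that for each large $n$ some cell has $\Delta_{iv}>0$ and
\begin{equation}\label{alt}
\Delta_{iv}^2\ge(1+\epsilon)\,(2W_{iv}+2\Delta_{iv}/3)\log(k_0n).
\end{equation}
Then $P\{T_n^*\ge\epsilon\log(k_0n)\}\to1$.
\end{theorem}

The alternatives of \cite{Hu} have $\Delta_{iv}/\sqrt{n_{iv}\log n}\to\infty$ for some cell. Since $W_{iv}$ and $\Delta_{iv}$ are at most $n_{iv}$, they satisfy \eqref{alt}. Condition \eqref{alt} also adapts to sparsity, and one misfitted node is enough to meet it.

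\section{Extension to the degree-corrected stochastic block model}\label{s3}

Let $P_{ij}=\omega_i\omega_jB_{\sigma(i)\sigma(j)}$, where the $\omega_i>0$ are unknown and average to one in each community. We define $P_{ii}$ by the same formula, although $A_{ii}=0$. Throughout this section $k_0\ge2$. Write
\[
d_i=\sum_jA_{ij},\qquad \mu_i=Ed_i,\qquad m_{uv}=\sum_{i\in\N_u}X_{iv},\qquad m_u=\sum_vm_{uv}.
\]

\subsection{The null distribution of the plug-in statistic}

Let $\widehat\omega_i=n_ud_i/m_u$, $\widehat P_{ij}=\widehat\omega_i\widehat\omega_j\widehat B_{\sigma_0(i)\sigma_0(j)}$ and $g(p)=\{p(1-p)\}^{-1/2}$. The plug-in statistic of \cite{Hu} is $T_{n2}=L_{n2}^2-\mathfrak c(k_0n)$, where
\[
L_{n2}=\max_{i,v}|\widehat\tau_{iv}|,\qquad
\widehat\tau_{iv}=n_{iv}^{-1/2}\sum_{j\in\N_v\setminus\{i\}}g(\widehat P_{ij})(A_{ij}-\widehat P_{ij}).
\]
We will show that only the estimation of $\omega_i$ has a first-order effect on $\widehat\tau_{iv}$. It leads to the linear form
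\begin{equation}\label{Y}
Y_{iv}=n_{iv}^{-1/2}\sum_{j\in\N_v\setminus\{i\}}g(P_{ij})\Big(A_{ij}-\frac{d_i}{\mu_i}P_{ij}\Big).
\end{equation}
Let $\zeta_1,\dots,\zeta_n$ be independent centered Gaussian vectors, where $\zeta_i$ has the covariance matrix of $(Y_{i1},\dots,Y_{ik})$. Put $\varsigma_{iv}^2=\Var Y_{iv}$.

\begin{theorem}\label{t3}
Suppose that, for a constant $c_0>0$, all $P_{ij}$ lie in $[c_0,1-c_0]$ and $\min_un_u\ge c_0n/k$. Under $H_0:k=k_0,\ \sigma=\sigma_0$, if $2\le k=o(n/\log^3n)$, then
\[
\sup_{t\ge0}\Big|P(L_{n2}\le t)-P\big(\max_{i,v}|\zeta_{iv}|\le t\big)\Big|\to0 .
\]
If $k\ge3$, the second probability can be replaced by $\prod_{i,v}\{2\Phi(t/\varsigma_{iv})-1\}$.
\end{theorem}

\begin{corollary}\label{c1}
Assume in addition that all $P_{ij}\le1/2$. Then $T_{n2}$ converges in distribution to $G$ if and only if $k/\log n\to\infty$. If $k=o(\log n)$, then $T_{n2}\to-\infty$ in probability.
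\end{corollary}

In their simulations, \cite{Hu} found a discrepancy between $T_{n2}$ and $G$ that did not shrink with $n$ but did shrink with $k$. Corollary~\ref{c1} accounts for both observations.

\subsection{A statistic with a parameter-free limit}

With Poisson edges, the counts of node $i$ are multinomial given $d_i$; this fact underlies the test of \cite{ZA}. We use the corresponding binomial residual, with a variance correction for Bernoulli edges. Put $\widehat q_{uv}=m_{uv}/m_u$, $\widehat\gamma_v=\sum_{j\in\N_v}d_j^2/m_v^2$, $\widehat b_{iv}=d_i\widehat q_{uv}\widehat\gamma_v$ and
\begin{equation}\label{beta}
\widehat\beta_{iv}=(1-\widehat q_{uv})\,\widehat b_{iv}+\frac{\widehat q_{uv}}{1-\widehat q_{uv}}\sum_{w\ne v}\widehat q_{uw}\widehat b_{iw}.
\end{equation}
We set $\widehat q_{uv}=0$ if $m_u=0$, and $\widehat\beta_{iv}=0$ if \eqref{beta} is undefined or at least $1$. When $k_0=2$, the two counts of a node determine each other given its degree, so we keep only one. Let $k_0'=1$ if $k_0=2$ and $k_0'=k_0$ otherwise, and define
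\[
\widetilde T_n=\max_{1\le i\le n,\,1\le v\le k_0'}\widetilde R_{iv}^2-\mathfrak c(k_0'n),\qquad
\widetilde R_{iv}=\frac{R_{\Bin(d_i,\widehat q_{uv})}(X_{iv},\xi_{iv})}{(1-\widehat\beta_{iv})^{1/2}}.
\]

Let $\theta_i=\omega_i/n_u$ be the share of node $i$ in its community. Put $\Lambda_{uv}=n_un_vB_{uv}$ and $\Lambda_u=\sum_v\Lambda_{uv}$, so that $P_{ij}=\theta_i\theta_j\Lambda_{uv}$ for $j\in\N_v$. We assume the following.
\begin{enumerate}
\item[(C2)] For a constant $c_0>0$, $P_{ij}\le1-c_0$ for all $i,j$, and $\Lambda_{uv}\ge c_0\Lambda_u/k$ for all $u,v$.
\item[(C3)] At least one of the following holds:

(a) $\max_i\theta_i+1/\min_{u,v}\Lambda_{uv}=o(\log^{-10}n)$;

(b) $\max_i\theta_i+1/\min_{i,v}(\theta_i\Lambda_{\sigma(i)v})=o(\log^{-3}n)$.
\end{enumerate}
Condition (a) asks only that each block have polylogarithmically many expected edges and that no node dominate its community. It places no lower bound on $\omega_i$. The assumptions of Theorem~\ref{t3} imply (C2) and (b).

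\begin{theorem}\label{t4}
Suppose that (C2) and (C3) hold. Under $H_0:k=k_0\ge2,\ \sigma=\sigma_0$,
\[
\lim_{n\to\infty}P(\widetilde T_n\le y)=G(y)\quad\text{for all }y\in\mathbb R.
\]
\end{theorem}

For example, take $n_u\asymp n/k$ and $B_{uv}\asymp1/n$, so that the average degree is bounded. If $\max_i\omega_i=o(\sqrt n/\log^5n)$, the theorem covers every $2\le k=o(\sqrt n/\log^5n)$. The power guarantee also carries over.

\begin{proposition}\label{p2}
Theorem~\ref{t2} holds for $\widetilde T_n$, with $k_0'$ in place of $k_0$, cells with $v\le k_0'$, $W_{iv}=\mu_i\,Em_{uv}/Em_u$ and $\Delta_{iv}=|EX_{iv}-W_{iv}|$.
\end{proposition}

\section{Discussion}\label{s4}

On the quantile scale, the maximum entry-wise deviation has a Gumbel limit in every stochastic block model satisfying (C1), and in no other. Estimating degree parameters changes the variances of the deviations, and this change can be corrected without a bootstrap.

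Some limitations remain. Test (1) needs exact recovery of the labels, which is generally impossible at bounded degree; there our results concern test (2). When counts are small, the statistics depend on the auxiliary variables $\xi_{iv}$. In the extreme case $k=n$ the model is saturated and $T_n^*$ depends on nothing else, so the null limits should be read together with the power guarantees. Those guarantees, like that of \cite{Hu}, do not cover alternatives with all $\Delta_{iv}=0$. Finally, we have not optimized the exponent $10$ in (C3), and we have not studied finite-sample accuracy numerically.

\newpage
\renewcommand{\thesubsection}{S\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}\setcounter{subsection}{0}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Write $\ell=\log n$ and $\bP=1-\Phi$. The constants $c,C>0$ may change from line to line, and all error terms are uniform in nodes and communities. We write $\Bin(d,p)(x)$ and $\Poi(\nu)(x)$ for mass functions. If $S$ is a sum of independent Bernoulli variables with mean $\nu$, then
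\begin{equation}\label{bern}
P\{\pm(S-\nu)\ge x\}\le\exp\Big(-\frac{x^2}{2\Var S+2x/3}\Big),\qquad E(S-\nu)^4\le\nu+3\nu^2 .
\end{equation}
Every hypergeometric law is the law of such a sum \citep{VM}. The \emph{influence} of a binary variable on an indicator is the probability that switching the variable changes the indicator.

\subsection{Four lemmas}

The first lemma handles the edges shared by different rows of $A$. It combines the Chen--Stein method with a covariance identity, an idea used by \cite{PT} and \cite{Kro}.

\begin{lemma}\label{lP}
Let $A$ be an adjacency matrix with independent Bernoulli$(P_{ij})$ edges. Let $\xi_1,\dots,\xi_n$ be independent random vectors, independent of $A$. Let $J_i$ be an indicator depending only on row $i$ of $A$ and on $\xi_i$, and let $\iota_{ij}$ be the influence of $A_{ij}$ on $J_i$. Then
\[
\Big|P\Big(\sum_iJ_i=0\Big)-\exp\Big(-\sum_iEJ_i\Big)\Big|\le\sum_i(EJ_i)^2+\sum_{i\ne j}P_{ij}\iota_{ij}\iota_{ji}.
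\]
\end{lemma}

\begin{proof}
Let $S=\sum_iJ_i$. By \citet[Section 1.1]{BHJ}, the left side equals $|E\{(ES)\varphi(S+1)-S\varphi(S)\}|$ for a function with $|\varphi(x+1)-\varphi(x)|\le1$. With $H_i=\varphi(S-J_i+1)$, this is
\[
\Big|\sum_iEJ_i\,E\{\varphi(S+1)-H_i\}-\sum_i\Cov(J_i,H_i)\Big|.
\]
The first sum is at most $\sum_i(EJ_i)^2$ in absolute value.

Fix $i$. Let $\mathcal F_j$ be generated by $A_{i1},\dots,A_{ij}$, and let $\nabla_j$ denote the value at $A_{ij}=1$ minus the value at $A_{ij}=0$. Given row $i$, the variables $J_i$ and $H_i$ are independent. Expanding their conditional means in martingale differences gives
\[
\Cov(J_i,H_i)=\sum_{j\ne i}P_{ij}(1-P_{ij})\,E\{E(\nabla_jJ_i\mid\mathcal F_{j-1})\,E(\nabla_jH_i\mid\mathcal F_{j-1})\}.
\]
Now $|\nabla_jH_i|\le|\nabla_jJ_j|$, and $\nabla_jJ_j$ is independent of row $i$. So the $j$th term is at most $P_{ij}\iota_{ij}\iota_{ji}$ in absolute value.
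\end{proof}

The next result is stated in the coupling form that follows from the original by Strassen's theorem.

\begin{lemma}[\cite{Zai}]\label{lZ}
Let $S$ be a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $\tau$. For each $\delta>0$, $S$ can be coupled with a centered Gaussian vector $\zeta$ of the same covariance so that $P(\|S-\zeta\|>\delta)\le C e^{-\delta/(C\tau)}$, with $C$ absolute.
\end{lemma}

\begin{lemma}\label{lG}
Let $Z_1,Z_2$ be linear combinations of one family of independent centered Bernoulli variables. Suppose they have unit variances, correlation $\varrho$, and coefficients bounded by $\tau=o(\ell^{-3/2})$. Fix $K$. The following hold uniformly in $0\le x_1,x_2\le K\sqrt\ell$.
\begin{enumerate}
\item[(a)] $P\{|Z_1|>x_1+o(\ell^{-1/2})\}\sim2\bP(x_1)$. Also, $P(|Z_1|>x_1\text{ or }|Z_2|>x_2)$ differs from its Gaussian counterpart by $o\{\bP(x_1)+\bP(x_2)\}$.
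\item[(b)] $P(|Z_1|>x_1,|Z_2|>x_2)\le C\exp\{-(x_1^2+x_2^2)/(2+2|\varrho|)\}$. The same bound holds for the Gaussian counterpart.
\item[(c)] Each Bernoulli variable has influence $o\{\bP(x_1)\}$ on $\mathbf 1\{|Z_1|>x_1\}$.
\item[(d)] Let $f$ be the law of a sum of independent Bernoulli variables with mean $\nu$ and variance $s^2$, where $s^2/\ell^3\to\infty$. Then $R_f(x,\xi)=(x-\nu)/s+o(\ell^{-1/2})$, uniformly in $\xi$ and in integers $x$ with $|x-\nu|\le Ks\sqrt\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lZ} with $\delta$ a large multiple of $\tau\ell$. Then $\delta=o(\ell^{-1/2})$, and the coupling fails with probability $O(n^{-K^2-1})$. Since $\bP\{x+o(\ell^{-1/2})\}\sim\bP(x)$ in the given range, (a) follows.

For a Gaussian pair and fixed signs, the events $\pm\zeta_1>x_1$ and $\pm\zeta_2>x_2$ imply $\pm x_1\zeta_1\pm x_2\zeta_2\ge x_1^2+x_2^2$. The left side has variance at most $(1+|\varrho|)(x_1^2+x_2^2)$. This and the coupling give (b).

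The influence in (c) is at most $P(||Z_1|-x_1|\le\tau)$, so (a) applies. For (d), take $\tau=1/s$ and $z=(x-\nu)/s$. The coupling places $U_f(x,\xi)$ between the two values $\Phi\{z\pm(\delta+\tau+1/\ell)\}$.
\end{proof}

The last lemma controls two counts of a node of small degree. Here $\KL$ is relative entropy, and scalar arguments denote Bernoulli laws.

\begin{lemma}\label{lE}
Let $\mathbf p=(p_1,p_2,p_3)$ be a positive probability vector. For all probability vectors $\mathbf x=(x_1,x_2,x_3)$,
\[
\KL(x_1\|p_1)+\KL(x_2\|p_2)\le\kappa\KL(\mathbf x\|\mathbf p)
\]
with $\kappa=2-2\min_lp_l^3$. As $\max(p_1,p_2)\to0$, this also holds with $\kappa=1+o(1)$.
\end{lemma}

\begin{proof}
The chain rule and Pinsker's inequality give $\KL(\mathbf x\|\mathbf p)-\KL(x_1\|p_1)\ge2(x_2p_3-x_3p_2)^2$, and likewise with $1$ and $2$ exchanged. Relative entropy is at most the variance of the likelihood ratio under $\mathbf p$, so
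\[
\KL(\mathbf x\|\mathbf p)\le\sum_{l=1,2}p_l\Big(\frac{x_l}{p_l}-\frac{x_3}{p_3}\Big)^2\le\frac{\sum_{l=1,2}(x_lp_3-x_3p_l)^2}{\min_lp_l^3}.
\]
This proves the first claim. For the second, let
\[
\psi(x,p)=x\log\frac xp-x+p=(x-p)^2\int_0^1\frac{1-s}{p+s(x-p)}\,ds .
\]
The integral is at most $1/p$, and it tends to infinity as $p\to0$, uniformly in $x\in[0,1]$. Hence $\KL(x\|p)=\psi(x,p)+\psi(1-x,1-p)\le\{1+o(1)\}\psi(x,p)$. Finally, $\KL(\mathbf x\|\mathbf p)=\sum_l\psi(x_l,p_l)$, and each term is nonnegative.
\end{proof}

\subsection{Proofs of Theorem \ref{t1} and Proposition \ref{p1}}

\noindent{\bf Proof of Theorem \ref{t1}.}
Fix $y$, and put $t^2=\mathfrak c(kn)+y$ and $\alpha=2\bP(t)$. Then $kn\alpha\to\lambda:=e^{-y/2}/(2\sqrt\pi)$. For a cell $a$, let $I_a^\pm=\mathbf 1\{\pm R_a>t\}$ and $I_a=I_a^++I_a^-$. We say that $a$ \emph{exceeds} if $I_a=1$, and we must decide when the probability of no exceedance tends to $e^{-\lambda}$.

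The cell $a=(i,v)$ belongs to the block $\{\sigma(i),v\}$, and different blocks are independent. Within a block we drop the subscripts on $N,M,V$ and condition on $M$. The edges then form a uniform $M$-subset of the $N$ pairs, $X_a$ counts the edges among $s_a=n_{iv}$ of these pairs, and $EI_a^\pm=\alpha/2$. Two cells share at most one pair, and if they share one then $s_as_b\ge N$. Exchanging edges with non-edges and $\xi$ with $1-\xi$ changes the sign of every residual. So we may assume $p:=M/N\le1/2$. If $M=0$, the residuals of the block are independent.

By passing to subsequences, it suffices to treat $k\to\infty$ and constant $k$.

\medskip\noindent\emph{Case 1: $k\to\infty$.}
Fix $K\ge1$, and retain the cell $(i,v)$ if $n_v\le Kn_{\sigma(i)}$. At most $\sum_{u,v}n_v/K=kn/K$ cells are discarded. In a block with $r$ retained cells and $M\ge1$, each retained cell satisfies
\begin{equation}\label{size}
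s_a^2\le2KN,\qquad s_a/N\le(K+1)/r .
\end{equation}

A given configuration with $x$ edges on $s$ pairs has probability $(M)_x(N-M)_{s-x}/(N)_s$, where $(\cdot)_x$ is the falling factorial. We have $(m)_{x+x'}\le(m)_x(m)_{x'}$. Hence the joint law on two disjoint sets of sizes $s,s'$ is at most $\Gamma=(N)_{s'}/(N-s)_{s'}$ times the product of its marginals. Always $\Gamma\le N!$, and $\Gamma\le e^{2ss'/N}$ if $s+s'\le N/2$. By \eqref{size}, $\Gamma\le C_K$ for retained cells. Thus $EI_aI_b\le C_K\alpha^2$ when $a$ and $b$ share no pair.

If they share the pair $e$, condition on $A_e$ and apply the same bound to the other $N-1$ pairs. By symmetry $E(I_aA_e)=E(I_aX_a)/s_a$, so
\[
EI_aI_b\le C_K\Big\{\frac{\alpha^2}{1-p}+\frac{E(I_aA_e)E(I_bA_e)}p\Big\}\le C_K\Big\{2\alpha^2+\frac{E(I_aX_a)E(I_bX_b)}M\Big\}.
\]
Put $\nu=(K+1)M/r\ge EX_a$. H\"older's inequality and \eqref{bern} give $E(I_aX_a)\le\alpha\nu+\alpha^{3/4}(\nu+3\nu^2)^{1/4}$. In this situation all cells of the block are retained, so $1\le M\le N\le r^2$. Therefore $\nu^2/M\le C_K$ and $(\nu+3\nu^2)^{1/2}/M\le C_Kr^{-1/2}$. For every two retained cells we have shown that
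\[
EI_aI_b\le C_K(\alpha^2+\alpha^{3/2}r^{-1/2}).
\]

Now $r\alpha\le n\alpha=O(1/k)$. By the Bonferroni inequalities, the probability that no retained cell of the block exceeds is within $C_K(r\alpha)^{3/2}$ of $e^{-r\alpha}$, for every value of $M$. Multiplying over blocks and restoring the discarded cells,
\[
|P(T_n^*\le y)-e^{-kn\alpha}|\le C_K\,kn\alpha\,(n\alpha)^{1/2}+2kn\alpha/K .
\]
Let $n\to\infty$ and then $K\to\infty$.

\medskip\noindent\emph{Case 2: $k$ constant.}
Along a further subsequence, $n_u/n\to\pi_u$ and each $V_{uv}$ converges in $[0,\infty]$. Retain the cells with $\pi_{\sigma(i)}>0$. The other cells number $o(n)$ and can be ignored. Consider a block with $r>0$ retained cells. Then $r\asymp n$, and $s_a/N=O(1/n)$ for these cells. Condition (C1) says exactly that $V\to0$ or $V\to\infty$ in each such block. We show that then no retained cell of the block exceeds with probability $e^{-r\alpha}+o(1)$, which proves sufficiency.

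If $V\to0$, then $M=0$ with probability tending to one, and the claim follows from independence. If $V\to\infty$, we may condition on a sequence $M\to\infty$. Order the pairs of the block at random and let the first $M$ be the edges. Let $M'\sim\Bin(N,p)$ be independent, and let the first $M'$ pairs form a second graph, whose edges are independent Bernoulli$(p)$. Let $X_a'$ be its counts, and put $J_a^\pm=\mathbf 1\{\pm R_{f_a}(X_a',\xi_a)>t\}$, with $f_a$ still defined by $M$.

Fix $K$, suppose $|M'-M|\le K\sqrt M$, and let $\epsilon=(1/M+1/n)^{1/8}$. Both $\Bin(s_a,p)$ and the law of $X_a'$ given $M'$ have mean $s_ap+O(\sqrt M/n)$. By \eqref{bern}, both have fourth central moment $O(M/n+M^2/n^2)=O(\epsilon^8M^2/n)$. So both put mass $o(1/n)$ outside the set $\{x:|x-s_ap|\le\epsilon\sqrt M\}$. On this set,
\[
\frac{P(X_a'=x\mid M')}{\Bin(s_a,p)(x)}=\frac{\Bin(N-s_a,p)(M'-x)}{\Bin(N,p)(M')}\to1
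\]
uniformly, by the local limit theorem, since $Np(1-p)\ge M/2\to\infty$ and $s_a=o(N)$. Using this first with $M'=M$ and then in general, we get
\[
EJ_a^\pm=\alpha/2+o(1/n),\qquad E(J_a^\pm\mid M')=\alpha/2+o(1/n).
\]
The two graphs are nested, and the indicators are monotone in the count. Hence $P(I_a^\pm\ne J_a^\pm\mid M')=o(1/n)$. As $K$ is arbitrary, the two families of indicators coincide with probability tending to one.

Let $\iota_a^\pm$ be the influence on $J_a^\pm$ of one of its $s_a$ pairs. By monotonicity, symmetry and H\"older's inequality,
\[
p(1-p)\iota_a^\pm=|\Cov(J_a^\pm,X_a')|/s_a\le C\epsilon^2\sqrt M/(ns_a).
\]
For cells sharing a pair, $s_as_bp\ge M$, so $p(\iota_a^++\iota_a^-)(\iota_b^++\iota_b^-)\le C\epsilon^4/n^2$. Each node has at most one cell in the block. Lemma~\ref{lP}, applied to $J_a^++J_a^-$, gives the claim.

\medskip\noindent\emph{Necessity.}
If (C1) fails, there is a subsequence as in Case 2 on which some block with retained cells has $V\to V_\infty\in(0,\infty)$. In any such block, $M$ (after the reduction to $M\le N/2$) converges in law to $\Poi(V_\infty)$. Choose $y$ so that $\lambda=1$, and condition on $M=m\ge1$.

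Let $u$ be a community of the block with $\pi_u>0$, and put $x=\lim n_u\alpha/2\in(0,1/2]$. The edges have $m'$ endpoints in $\N_u$, where $m'=2m$ for a diagonal block and $m'=m$ otherwise. For the cells of these nodes, $P(X_a\ge1)\sim m'/n_u$ and $P(X_a\ge2)=O(n^{-2})$. So the endpoints are distinct with probability tending to one. Given such a graph, the cells exceed independently. The $m'$ cells with count one do so with probability tending to $x/m'$, and the others with probability $\sim\alpha/2$.

Community $u$ therefore contributes the factor $e^{-x}(1-x/m')^{m'}<e^{-2x}$ to the limiting probability of no exceedance. When $m=0$, and in the blocks treated in Case 2, the corresponding factor is $e^{-2x}$. Hence $P(T_n^*\le y)$ has a limit strictly below $e^{-1}=G(y)$ along the subsequence. \qed

\medskip\noindent{\bf Proof of Proposition \ref{p1}.}
By \eqref{bern}, with probability tending to one, $\widehat B_{uv}(1-\widehat B_{uv})\sim B_{uv}(1-B_{uv})$ for all $u,v$. The law $f_{iv}$ has mean $n_{iv}\widehat B_{uv}$ and variance $n_{iv}\widehat B_{uv}(1-\widehat B_{uv})\{1+O(1/n_u)\}\gg\ell^3$. Applying \eqref{bern} conditionally gives $\max|\widehat\rho_{iv}|\le C\sqrt\ell$ with probability tending to one. Lemma~\ref{lG}(d) then gives $\max|R_{iv}-\widehat\rho_{iv}|=o_P(\ell^{-1/2})$, and the result follows. \qed

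\subsection{Proofs of Theorem \ref{t2} and Proposition \ref{p2}}

Take a cell satisfying \eqref{alt} and drop its subscripts. Then $\Delta\to\infty$ and $W+\Delta=o(\Delta^2)$. The map $x\mapsto x(1-x/n_{iv})$ is concave and $1$-Lipschitz on $[0,n_{iv}]$. It follows that $\Var X\le W+\Delta$ and $\Var(n_{iv}\widehat B_{uv})\le W$. Hence $X$ is at distance $\Delta\{1+o_P(1)\}$ from the mean of $f_{iv}$, and $f_{iv}$ has variance at most $W+o_P(\Delta)$. By \eqref{bern} applied to $f_{iv}$,
\[
\bP(|R_{iv}|)\le\exp\Big[-\{1-o_P(1)\}\frac{\Delta^2}{2W+2\Delta/3}\Big].
\]
Thus $R_{iv}^2\ge\{2+2\epsilon-o_P(1)\}\log(k_0n)$, which proves Theorem~\ref{t2}.

For Proposition~\ref{p2}, we have $\max(W,\Delta)\le\mu_i\le Em_u$, and again $\Var X\le W+\Delta$. The variable $\mu_im_{uv}/Em_u$ has mean $W$ and variance at most $2W$. Also $d_i/m_u=(\mu_i/Em_u)\{1+O_P(\mu_i^{-1/2})\}$. So $d_i\widehat q_{uv}=W+O_P(\sqrt W)=W+o_P(\Delta)$. The preceding argument now applies to $\Bin(d_i,\widehat q_{uv})$, and division by $(1-\widehat\beta_{iv})^{1/2}\le1$ can only enlarge the residual. \qed

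\subsection{Proofs of Theorem \ref{t3} and Corollary \ref{c1}}

\noindent{\bf Proof of Theorem \ref{t3}.}
\emph{Step 1: linearization.}
Put $\overline A_{ij}=A_{ij}-P_{ij}$ and $e_i=d_i/\mu_i-1$. The variable $e_j^{(i)}=e_j-\overline A_{ij}/\mu_j$ does not involve row $i$. We have $\mu_i=\theta_i\Lambda_u\{1+O(1/n)\}\asymp n$ and $Em_u=\Lambda_u\{1+O(1/n)\}$. Also $E\widehat B_{uv}=B_{uv}$ for $u\neq v$, and $E\widehat B_{uu}=B_{uu}+O(1/n_u)$. By Hoeffding's inequality, with probability tending to one,
\[
e_i=O\Big(\sqrt{\frac\ell n}\Big),\qquad
\frac{\widehat\omega_i}{\omega_i}=1+e_i+O\Big(\sqrt{\frac{\ell}{nn_u}}\Big),\qquad
\frac{\widehat B_{uv}}{B_{uv}}=1+O\Big(\sqrt{\frac{\ell}{n_un_v}}\Big).
\]
Let $\delta_{uv}=\sqrt{\ell/(n_un_v)}+\ell/n$. For $j\in\N_v$ we get $\widehat P_{ij}=P_{ij}(1+e_i+e_j^{(i)})+O(\delta_{uv})$. By Taylor's formula,
\[
g(\widehat P_{ij})(A_{ij}-\widehat P_{ij})=g(P_{ij})\overline A_{ij}+P_{ij}\{g'(P_{ij})\overline A_{ij}-g(P_{ij})\}(e_i+e_j^{(i)})+O(\delta_{uv}).
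\]

Sum over $j\in\N_v\setminus\{i\}$ and divide by $\sqrt{n_{iv}}$. The terms $g(P_{ij})(\overline A_{ij}-P_{ij}e_i)$ give $Y_{iv}$. The remainder is $O(\sqrt{\ell/n_u}+\ell/\sqrt n)$. The other three terms are bounded by Hoeffding's inequality, each with failure probability $O(n^{-10})$:
\begin{itemize}
\item The term in $P_{ij}g(P_{ij})e_j^{(i)}$ is a linear form in at most $nn_v$ centered edges, with coefficients $O(n^{-1}n_v^{-1/2})$. It is $O(\sqrt{\ell/n})$.
\item The term in $\overline A_{ij}e_i$ is $e_i\cdot O(\sqrt\ell)=O(\ell/\sqrt n)$.
\item The term in $\overline A_{ij}e_j^{(i)}$ is $O(\ell/\sqrt n)$, by conditioning on the edges outside row $i$.
\end{itemize}
Since $\min n_u\gg\ell^3$,
\begin{equation}\label{lin}
\max_{i,v}|\widehat\tau_{iv}-Y_{iv}|=o_P(\ell^{-1/2}).
\end{equation}

\emph{Step 2: covariances.}
Fix $i$ and write $Y_{iv}=S_v-a_vS$, where
\[
S_v=n_{iv}^{-1/2}\sum_{j\in\N_v\setminus\{i\}}g(P_{ij})\overline A_{ij},\qquad S=\frac{d_i-\mu_i}{\sqrt n},\qquad a_v\asymp\sqrt{n_v/n}.
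\]
The $S_v$ are independent with unit variance, and $\Cov(S_v,S)=O(\sqrt{n_v/n})$. Hence
\begin{equation}\label{cov}
\Cov(Y_{iv},Y_{iw})=\mathbf 1\{v=w\}+O(\sqrt{n_vn_w}/n).
\end{equation}
Let $k\ge3$, $v\ne w$, $x_1^2+x_2^2=1$ and $z=x_1a_v+x_2a_w$. The standard deviation of $x_1Y_{iv}+x_2Y_{iw}$ is at least $1-C|z|$. It is also at least $c|z|$, because at least $c_0n/3$ nodes lie outside $\N_v\cup\N_w$. So it is bounded below. The same argument applies to $Y_{iv}$ alone when $k\geq2$. Thus $\varsigma_{iv}\asymp1$, and for $k\ge3$ the correlations within a row are bounded away from $\pm1$. The coefficients of $Y_{iv}$ are $O(n_v^{-1/2})=o(\ell^{-3/2})$, so Lemma~\ref{lG} applies.

\emph{Step 3: exceedances.}
Put $\alpha_{iv}=2\bP(t/\varsigma_{iv})$, $Q_i=\sum_v\alpha_{iv}$ and $Q=\sum_iQ_i$. First take $t=t_n$ such that $Q\asymp1$. Then $t\asymp\sqrt\ell$ and $\alpha_{iv}\le n^{-c}$. Call $v$ large if $n_v>n/\ell$; there are at most $\ell$ such communities. For every other $v$, \eqref{cov} gives $\alpha_{iv}\asymp\bP(t)$ for all $i$. These communities therefore contribute $O(Q/n)$ to each $Q_i$, and $\max_iQ_i\le n^{-c}$.

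Let $J_i=\mathbf 1\{\max_v|Y_{iv}|>t\}$, and define $J_i^\zeta$ in the same way from $\zeta_i$. Lemma~\ref{lG} gives $EJ_i\le CQ_i$ and $\iota_{ij}=o(Q_i)$. By Lemma~\ref{lP} and by independence, respectively,
\[
P(\max|Y_{iv}|\le t)=e^{-\sum EJ_i}+o(1),\qquad P(\max|\zeta_{iv}|\le t)=e^{-\sum EJ_i^\zeta}+o(1).
\]
For $k=2$, Lemma~\ref{lG}(a) gives $EJ_i-EJ_i^\zeta=o(Q_i)$. For $k\ge3$ we bound joint exceedances by Lemma~\ref{lG}(b). If $v$ and $w$ are both large, the bound is at most $n^{-c}Q_i$, by Step 2. Otherwise the correlation is $O(\ell^{-1/2})$, and the bound is at most $n^{o(1)}\alpha_{iv}\alpha_{iw}$. The sum over $v\ne w$ is $o(Q_i)$, so $EJ_i\sim EJ_i^\zeta\sim Q_i$. Moreover $\prod_{i,v}(1-\alpha_{iv})=e^{-Q}+o(1)$.

By Lemma~\ref{lG}(a) and a union bound, shifting $t$ by $o(\ell^{-1/2})$ changes $P(\max|Y_{iv}|\le t)$ by $o(1)$. With \eqref{lin}, this proves both assertions uniformly over $\{t:1/K\le Q\le K\}$, for each fixed $K$. On this set $Q/3\le\sum_iEJ_i^\zeta\le Q$ for large $n$. So for large $K$ all the distribution functions are close to $0$ and $1$ at its endpoints. Monotonicity gives uniformity in $t\ge0$. \qed

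\medskip\noindent{\bf Proof of Corollary \ref{c1}.}
With sums over $j\in\N_v\setminus\{i\}$, put $g_1=\sum_jg(P_{ij})P_{ij}$ and $g_2=\sum_jg(P_{ij})P_{ij}(1-P_{ij})$. By \eqref{Y},
\[
1-\varsigma_{iv}^2=\frac{g_1}{n_{iv}\mu_i}\Big(2g_2-g_1\frac{\Var d_i}{\mu_i}\Big).
\]
Here $g_1\asymp n_v$, $g_1\le2g_2\le2g_1$ and $\Var d_i\le(1-c_0)\mu_i$. So $1-\varsigma_{iv}^2\asymp n_v/n$. At $t^2=\mathfrak c(kn)+y$, the ratio $\bP(t/\varsigma_{iv})/\bP(t)$ therefore lies between $e^{-C\ell n_v/n}$ and $e^{-c\ell n_v/n}$. Jensen's inequality and $n_v\ge c_0n/k$ give
\[
\{\lambda+o(1)\}e^{-C\ell/k}\le Q\le\{\lambda+o(1)\}e^{-c\ell/k},\qquad\lambda=-\log G(y).
\]
By Theorem~\ref{t3}, $P(T_{n2}\le y)=e^{-Q}+o(1)$; for $k=2$ this holds by a union bound, because $Q\to0$. Both claims follow. \qed

\subsection{Proof of Theorem \ref{t4}}

We may assume that $k$ is constant or tends to infinity. Let $\eta=\max_i\theta_i+1/\min_{u,v}\Lambda_{uv}$, which is $o(\ell^{-3})$ under either part of (C3). Put
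\[
\mu_{iv}=EX_{iv}=\theta_i\Lambda_{uv}(1-\theta_i\mathbf 1\{u=v\}),\qquad p_{iv}=\mu_{iv}/\mu_i .
\]
For large $n$ and $j\in\N_v$,
\begin{equation}\label{basic}
P_{ij}\le2\eta\mu_{iv},\qquad c_0/(2k)\le p_{iv}\le1-c_0/4 .
\end{equation}
Let $b_{iv}=\mu_{iv}^{-1}\sum_{j\in\N_v\setminus\{i\}}P_{ij}^2$. Define $\beta_{iv}$ by \eqref{beta}, with $p_{iw},b_{iw}$ in place of $\widehat q_{uw},\widehat b_{iw}$. It is a convex combination of the $b_{iw}$, so $\beta_{iv}\le1-c_0$, and \eqref{basic} gives $\beta_{iv}\le4\eta\mu_{iv}$. Since $\Var X_{iw}=\mu_{iw}(1-b_{iw})$,
\[
s_{iv}^2:=\Var(X_{iv}-p_{iv}d_i)=\mu_{iv}(1-p_{iv})(1-\beta_{iv})\asymp\mu_{iv}.
\]

\emph{Step 1: estimation errors.}
By Bernstein's inequality, with probability $1-O(n^{-10})$ each of $X_{iv},d_i,m_{uv},m_u$ is within $C(\sqrt{\nu\ell}+\ell)$ of its mean $\nu$. We work on this event in Steps 1 and 2. For $j\in\N_u$ we have $\theta_j^2\Lambda_{uu}=P_{jj}\le1$. So $Em_{uu}$ and $\mu_{iu}/\theta_i$ are both within $\sqrt{\Lambda_{uu}}$ of $\Lambda_{uu}$. For $v\ne u$, $Em_{uv}=\mu_{iv}/\theta_i=\Lambda_{uv}$. Hence
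\begin{equation}\label{qhat}
m_u/\Lambda_u=1+O(\sqrt{\ell/\Lambda_u}),\qquad \widehat q_{uv}/p_{iv}=1+O(\sqrt{\ell/\Lambda_{uv}}).
\end{equation}

For $j\in\N_v$ we have $(d_j-\mu_j)^2\le C\ell(d_j+\mu_j)$ and $(\theta_j\Lambda_v-\mu_j)^2=P_{jj}^2\le\theta_j\Lambda_v$. Thus $\sum_{j\in\N_v}(d_j-\theta_j\Lambda_v)^2\le C\ell\Lambda_v$. With $\gamma_v=\sum_{j\in\N_v}\theta_j^2\le\eta$, the triangle inequality gives
\begin{equation}\label{ghat}
\widehat\gamma_v^{1/2}=\gamma_v^{1/2}+O(\sqrt{\ell/\Lambda_v}).
\end{equation}
Directly from the definitions, $\mu_{iv}\gamma_v=b_{iv}+O(\eta)$ and $\mu_{iv}\le\eta\Lambda_v$. So $\mu_{iv}\widehat\gamma_v=b_{iv}+O(\sqrt{\eta\ell})$. Together with \eqref{qhat}, this yields
\begin{equation}\label{bhat}
\widehat\beta_{iv}=\beta_{iv}+O\big(\sqrt{\eta\ell}+\sqrt{\ell/\mu_i}\big)=\beta_{iv}+o(1/\ell)\qquad\text{if }\mu_i\gg\ell^3 .
\end{equation}

\emph{Step 2: replacement by functions of one row.}
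Under (C3)(a), choose $h\to\infty$ with $h\le\ell$ and $h^4\ell^{10}\eta\to0$. Put $D_1=h\ell^3$ and $D_2=h^2\ell^5$, so that $\eta D_2^2\to0$. Call row $i$ \emph{light} if $\mu_i\le D_2$, and \emph{heavy} otherwise. In a heavy row, call the cell $(i,v)$ \emph{Gaussian} if $\mu_{iv}>D_1$, and \emph{Poisson} otherwise. Under (C3)(b), call all rows heavy and all cells Gaussian.

For a Gaussian cell let $Z_{iv}=(X_{iv}-p_{iv}d_i)/s_{iv}$. Otherwise let $Z_{iv}=R_f(X_{iv},\xi_{iv})$, where $f$ is the law of $X_{iv}$ for a Poisson cell, and its conditional law given $d_i$ in a light row. Each $Z_{iv}$ is either exactly standard normal or covered by Lemma~\ref{lG}. So we may also assume $\max|Z_{iv}|\le3\sqrt\ell$, and then $\bP(|Z_{iv}|)\ge n^{-5}$. We claim that, uniformly over cells,
\begin{equation}\label{equiv}
\bP(|\widetilde R_{iv}|)=\{1+o(1)\}\bP(|Z_{iv}|).
\end{equation}

For a Gaussian cell, \eqref{qhat} and \eqref{bhat} give
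\[
d_i(\widehat q_{uv}-p_{iv})/s_{iv}=O(\sqrt{\eta\ell}),\qquad
d_i\widehat q_{uv}(1-\widehat q_{uv})(1-\widehat\beta_{iv})=s_{iv}^2\{1+o(1/\ell)\}.
\]
By Lemma~\ref{lG}(d), $\widetilde R_{iv}=Z_{iv}+o(\ell^{-1/2})$, which implies \eqref{equiv}.

For the other cells, write $\widehat f=\Bin(d_i,\widehat q_{uv})$. It suffices to show that $\widehat\beta_{iv}=o(1/\ell)$, and that $\widehat f/f\to1$ uniformly on a set outside which both laws have mass $O(n^{-10})$. Indeed, then $U_{\widehat f}=\{1+o(1)\}U_f+O(n^{-10})$, the same holds for $1-U_{\widehat f}$, and the variance correction moves the residual by $o(\ell^{-1/2})$.

Put $z_j=P_{ij}/(1-P_{ij})$ for $j\in\N_v\setminus\{i\}$. Then $P(X_{iv}=x)$ equals $\prod_j(1-P_{ij})\,(\sum_jz_j)^x/x!$ times the probability that $x$ independent draws with weights $z_j$ are distinct. By \eqref{basic}, that probability is $1-O(\eta x^2)$, and $\sum_jP_{ij}^2\le2\eta\mu_{iv}^2$. Hence
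\begin{equation}\label{loc}
P(X_{iv}=x)=\Poi(\mu_{iv})(x)\,e^{O\{\eta(x+\mu_{iv})^2\}}\qquad\text{if }x+\mu_{iv}\le CD_2 .
\end{equation}

In a light row, $d_i=d\le CD_2$. Multiplying \eqref{loc} over $v$ shows that, for every $\mathbf x$ with sum $d$,
\begin{equation}\label{mult}
P\{(X_{iv})_v=\mathbf x\mid d_i=d\}=\{1+o(1)\}\operatorname{Mult}(d;p_{i1},\dots,p_{ik})(\mathbf x).
\end{equation}
Write $\widehat q_{uv}=p_{iv}(1+\delta)$, where $\delta=O(\sqrt{\eta\ell})$. On the set $|x-dp_{iv}|\le C\sqrt{D_2\ell}$,
\[
\log\frac{\widehat f(x)}{\Bin(d,p_{iv})(x)}=\frac{\delta(x-dp_{iv})}{1-p_{iv}}+O(d\delta^2)=o(1).
\]
This set has the required mass by \eqref{bern} and \eqref{mult}. By \eqref{ghat}, $\widehat\beta_{iv}\le d\max_w\widehat\gamma_w=O(D_2\eta\ell)=o(1/\ell)$.

For a Poisson cell, put $\nu=d_i\widehat q_{uv}=\mu_{iv}(1+\delta)$, where now $\delta=O(\sqrt{\ell/D_2})$. Use the set $|x-\mu_{iv}|\le C\sqrt{D_1\ell}$, which has the required mass by \eqref{bern}. On it,
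\[
\log\frac{\Poi(\nu)(x)}{\Poi(\mu_{iv})(x)}=\delta(x-\mu_{iv})+O(x\delta^2)=O(h^{-1/2}).
\]
Since $\nu=o(d_i)$ and $|x-\nu|=o(\sqrt{d_i})$, the local limit theorem also gives
\[
\frac{\widehat f(x)}{\Poi(\nu)(x)}=\frac{\Poi(d_i-\nu)(d_i-x)}{\Poi(d_i)(d_i)}\to1 .
\]
With \eqref{loc}, these give $\widehat f/f\to1$. By \eqref{bhat}, $\widehat\beta_{iv}\le4\eta D_1+o(1/\ell)=o(1/\ell)$. This proves \eqref{equiv}.

\emph{Step 3: two exceedances in one row.}
Let $t^2=\mathfrak c(k_0'n)+y$ and $\alpha=2\bP(t)$, so that $k_0'n\alpha\to\lambda=-\log G(y)$. For $v\le k_0'$ put $I_{iv}=\mathbf 1\{|Z_{iv}|>t\}$; then $EI_{iv}\sim\alpha$. If $k\to\infty$, discard the cells with $p_{iv}>k^{-1/2}$. There are at most $\sqrt k$ of them in each row, so with probability tending to one none exceeds. For retained cells with $v\ne w$, we claim that
\begin{equation}\label{pair}
EI_{iv}I_{iw}\le\begin{cases}\alpha^{1+c},&k\ge3\text{ constant},\\ \alpha^{2-o(1)},&k\to\infty.\end{cases}
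\end{equation}

Consider a heavy row with $k$ constant. All its cells are Gaussian, by \eqref{basic}, and its counts are independent with variances of order $\mu_i$. In $x_1(X_{iv}-p_{iv}d_i)+x_2(X_{iw}-p_{iw}d_i)$, the coefficients of $X_{iv}$ and $X_{iw}$ exceed that of a third count by $x_1$ and $x_2$. Its variance is thus at least $c\mu_i(x_1^2+x_2^2)$. So the correlation of $Z_{iv}$ and $Z_{iw}$ is bounded away from $\pm1$, and Lemma~\ref{lG}(b) gives \eqref{pair}.

Consider a heavy row with $k\to\infty$. For a retained Gaussian cell, $s_{iv}^2\sim\Var X_{iv}$. Outside an event of probability $O(n^{-10})$, we have $p_{iv}|d_i-\mu_i|/s_{iv}=O(\sqrt{p_{iv}\ell})=o(t)$. An exceedance then forces $|X_{iv}-\mu_{iv}|>\{1-o(1)\}t\,s_{iv}$, which has probability at most $\alpha^{1-o(1)}$ by \eqref{bern}. An exceedance of a Poisson cell already depends only on $(X_{iv},\xi_{iv})$. These pairs are independent across $v$, so \eqref{pair} holds.

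Consider a light row. Since $P(d_i>CD_2)=O(n^{-10})$, we may condition on $d_i=d\le CD_2$. If $d=0$ the two indicators are independent, so let $d\ge1$. Write $f_v,f_w,f_{vw}$ for the conditional marginal and joint laws of the two counts. A multinomial law with $d$ trials and $m$ categories gives the frequency vector $\mathbf x$ a probability between $(d+1)^{-m}e^{-d\KL(\mathbf x\|\mathbf p)}$ and $e^{-d\KL(\mathbf x\|\mathbf p)}$ \citep[Theorem 11.1.4]{CT}. By \eqref{mult} and Lemma~\ref{lE},
\[
f_{vw}(x,x')\le C\{(d+1)^4f_v(x)f_w(x')\}^{1/\kappa},
\]
where $1\le\kappa\le2-c$ for constant $k$ and $1\le\kappa=1+o(1)$ for $k\to\infty$. Let $\phi_v(x)=E(I_{iv}\mid X_{iv}=x,d_i=d)$. Then $f_v\phi_v\le\alpha$ and $\phi_v\le\phi_v^{1/\kappa}$, so
\[
E(I_{iv}I_{iw}\mid d_i=d)=\sum_{x,x'}f_{vw}(x,x')\phi_v(x)\phi_w(x')\le C(d+1)^6\alpha^{2/\kappa}.
\]
As $d\le C\ell^7$, this completes the proof of \eqref{pair}.

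Let $J_i$ be the maximum of $I_{iv}$ over the retained cells of row $i$. By \eqref{pair} and the Bonferroni inequalities, $EJ_i\sim\lambda/n$ uniformly in $i$. For $k=2$ this is immediate, since each row has one cell.

\emph{Step 4: dependence between rows.}
For $j\in\N_v$, we claim that the influence of $A_{ij}$ on $J_i$ satisfies
\begin{equation}\label{inf}
\iota_{ij}\le n^{-1}\{o(1)+CD_2/\mu_{iv}\},
\end{equation}
where the second term is absent under (C3)(b). By Lemma~\ref{lG}(c), the Gaussian cells contribute $o(k\alpha)=o(1/n)$ in total. The only Poisson cell that can depend on $A_{ij}$ is $(i,v)$. It remains to bound the influence on $J$, where $J=I_{iv}$ for a Poisson cell and $J=J_i$ for a light row.

In both cases $\mu_{iv}\le D_2$ and $EJ=O(1/n)$, and $J$ depends on row $i$ only through its counts. For $1\le x\le CD_2$, \eqref{loc} gives
\[
P(A_{ij}=1\mid X_{iv}=x)\le z_j\frac{P(X_{iv}=x-1)}{P(X_{iv}=x)}\le\frac{CP_{ij}D_2}{\mu_{iv}} .
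\]
Also $P(X_{iv}>CD_2\mid A_{ij}=1)=O(n^{-10})$. The influence is therefore at most
\[
E(J\mid A_{ij}=0)+E(J\mid A_{ij}=1)\le\frac{EJ}{c_0}+\frac{CD_2\,EJ}{\mu_{iv}}+O(n^{-10})\le\frac{CD_2}{n\mu_{iv}},
\]
which proves \eqref{inf}.

Each of $P_{ij}/\mu_{iv}$, $P_{ij}/\mu_{ju}$ and $P_{ij}/(\mu_{iv}\mu_{ju})$ is at most $4\eta$. Hence
\[
\sum_{i\ne j}P_{ij}\iota_{ij}\iota_{ji}=o(1)+O(\eta D_2^2)\to0,
\]
again without the second term under (C3)(b). Lemma~\ref{lP} gives $P(\max_{i,v\le k_0'}|Z_{iv}|\le t)\to e^{-\lambda}$ for every $y$. Equivalently, $2k_0'n\min_{i,v\le k_0'}\bP(|Z_{iv}|)$ converges to the standard exponential law. By \eqref{equiv}, the same holds with $\widetilde R_{iv}$ in place of $Z_{iv}$, which is the assertion of the theorem. \qed

\end{document}
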